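# The Price of Limited Signalling in Cognitive Radio Networks: Multi-User Restless Bandits with User-Dependent Channel Quality

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much throughput $U$ secondary users lose in opportunistic spectrum access when they cannot pool their observations. The channels are independent, nonnegatively correlated two-state Markov chains, sensing is exact, and channel quality depends on the user. The benchmark is the best dynamic policy. Without information exchange, a linear program gives the optimal throughput of every instance within a factor 12. Suppose next that each user can receive $b\ge1$ bits per slot, and that a free channel stays free with probability at least $p\ge1/2$. We then determine the optimal throughput of every instance within a factor $O(\log^4U)$, through a polynomial-time policy and a converse that allows arbitrary messages. Let $\kappa$ bound the ratio between two users' qualities on a channel. The worst-case ratio of centralized to distributed throughput has order $\min\{\kappa,U\}$ without signalling. With signalling it is $\min\{\kappa,U^{\log_2(1/p)/b}\}$, up to logarithmic factors. For unrestricted qualities, the loss is therefore bounded exactly when $b/(1-p)=\Omega(\log U)$. For $b\ge1$, the guarantees persist when the statistics must be learned.**

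***Index Terms*—Cognitive Radio, Opportunistic Spectrum Access, Restless Bandits, Decentralized Control, Approximate Capacity.**

## I. Introduction

### A. Restless Bandits and Opportunistic Spectrum Access

In opportunistic spectrum access (OSA), secondary users (SUs) search for bands that primary users have left vacant. Each SU senses one band at a time, and no infrastructure tells it what the others have found. One would like to know what this lack of coordination costs.

Modi, Mary and Moy [1] study a model with two notable features. Availability is restless and Markovian, and each user also experiences its own quality on each channel. Their policy is compared with a fixed assignment of users to channels. Such an assignment needs no information exchange once it has been found, so this comparison cannot show a lasting cost of decentralization.

Against the best dynamic policy, the two features together create such a cost. A user who finds a vacant channel of poor quality for itself has information that is valuable to someone else. That information expires when the primary user returns. Its value therefore depends on how quickly the *name* of the channel can be delivered, compared with how quickly the vacancy ends. We quantify this effect for every instance.

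### B. Related Work

For independent and identically distributed (iid) rewards, distributed policies have logarithmic regret [2]. Signalling through collisions brings them close to centralized performance [3], [4], also for user-dependent rewards [5]. For adversarial rewards and a fixed comparator, decentralization costs no additional power of the horizon [6]. The multi-user restless analyses in [1], [7], [8] also use fixed assignments as their benchmark.

Dynamic sensing of Markov channels was formulated as a partially observed control problem in [9]. Guha, Munagala and Shi [10] used Whittle's relaxation [11] to obtain a $(2+\epsilon)$-approximation for a single controller of bursty two-state channels. Centralized approximation has since been studied for restless matchings [12], and learning against the dynamic optimum was treated in [13]. In these approximation and learning results, one controller sees every observation. We know of no earlier approximation of the optimal distributed throughput at a given signalling rate.

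Several ideas below have precedents. Our linear programs are coarse relatives of Whittle's relaxation. Scaling down a fractional solution until conflicts are unlikely is standard in contention resolution [14]. Signalling by collisions follows [3]. Baer [15] studied the coding of one message that must arrive before a geometric deadline, where the same competition between $2^\ell$ codewords and survival probability $p^\ell$ appears. Theorem 4 also resembles the data-rate theorems of control [16]. Our converse must additionally handle adaptive sensing and overlapping messages about many channels.

### C. Contributions

All results concern independent, nonnegatively correlated two-state channels with exact sensing.

- Without information exchange, one linear program gives the optimal throughput within a factor 12 (Theorem 1).
- With $b\ge1$ bits per slot and mean free periods of at least two slots, a family of linear programs gives it within a factor $O(\log^4U)$ (Theorems 2 and 3).
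- For such channels, we find the worst-case loss against a central controller, including its exact exponent in $U$ (Theorem 4). Equal qualities give a bounded loss. Unequal qualities can give a polynomial loss, even when collisions are used for signalling.
- With $b\ge1$, the same guarantees hold up to a constant factor when the statistics are unknown (Corollary 1).

### D. Paper Structure

Section II gives the model and the linear programs. Section III treats users who exchange no information, and Section IV treats limited signalling. Section V evaluates the loss formula, and Section VI concludes. The proofs are in the appendices.

## II. Model and Problem Formulation

### A. System Model

There are $U\ge2$ users and $K\ge U$ channels. The state $S_i(t)$ of channel $i$ is 1 when it is free and 0 when it is busy. The states are independent stationary Markov chains with

$$
\alpha_i=\mathbb P(0\to1),\qquad p_i=\mathbb P(1\to1),\qquad 0<\alpha_i\le p_i<1 .
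$$

Put

$$
\beta_i=1-p_i,\qquad \pi_i=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad \sigma_i=\frac{\beta_i}{\pi_i}.
$$

A *hole* is a maximal run of free slots on one channel. A blind probe finds a hole with probability $\pi_i$, and the hole then lasts $1/\beta_i$ slots on average. Thus $\sigma_i$ is the search cost of one free slot.

In each slot, a user may sense one channel and learn its state. If the channel is free, the user may transmit. User $j$ earns the mean quality $G_{ij}\in[0,1]$ if it is the only transmitter on channel $i$, and earns nothing otherwise. The *quality spread* is at most $\kappa\in[1,\infty]$ if $G_{ij'}\ge G_{ij}/\kappa$ for all $i,j,j'$.

Users have distinct labels, a common clock and common random bits. Except in Corollary 1, they know the parameters. The throughput of a policy is the lower limit of its expected total reward per slot. All our upper bounds also hold for the upper limit.

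### B. Signalling Model

Let $\Xi_c$ be the optimal throughput when all observations are pooled. Let $\Xi_0$ be the optimum when each user sees only its own sensing results. For $b\ge1$ we consider two links.

- **Weak link.** A user may give up a slot either to send a $b$-bit word to one other user or to listen. A listener receives the bitwise OR of the words sent to it.
- **Strong link.** After every slot, each user receives $b$ bits at no cost. These may be any function of the random bits and of all observations made so far by all users.

Our policies use only the weak link, and our converses allow the strong link. We therefore write $\Xi_b$ for the optimum under either link, or under any model between them.

One such model, with $b=1$, tells a user whether another user selected the same channel, whether or not it is free. Listener $j$ stays on channel $j$. A sender joins it to send 1 and stays away to send 0. Collisions that are detectable only on free channels are covered separately in Theorem 4(a).

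### C. Linear Programs

For an integer $\ell\ge0$, let $V_\ell$ be the maximum of

$$
\sum_{i,j}G_{ij}\,p_i^{\ell}\,z_{ij}
$$

over $z\ge0$ subject to

$$
\sum_j z_{ij}\le\pi_i\quad\text{for all }i, \tag{1}
$$

$$
\sum_i z_{ij}\le1\quad\text{for all }j, \tag{2}
$$

$$
\sum_{i,j}\sigma_i z_{ij}\le U, \tag{3}
$$

$$
\sum_i\sigma_i z_{ij}\le2^{b\ell}\quad\text{for all }j. \tag{4}
$$

Here $z_{ij}$ is the free time found on channel $i$ for user $j$. Constraints (1)–(3) limit the supply of free time, each user's time and the total search effort. Constraint (4) says that a message lasting $\ell$ slots can point to only $2^{b\ell}$ probes. The factor $p_i^\ell$ is the probability that the hole survives this message.

The value $V_0$ does not depend on $b$. Let $V_c$ be the value with $\ell=0$ and without (4).

## III. Access Without Information Exchange

In the program for $V_0$, each user pays for its own search. The following policy rounds an optimal solution $z$ using only private randomness.

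**Algorithm 1: Independent search, for user $j$**

Set $\theta=1/6$. In every slot:

1. Draw a *ticket* that names channel $i$ with probability $\theta\sigma_iz_{ij}$, and is blank otherwise.
2. If the channel sensed in the previous slot was free, sense it again. Otherwise sense the channel on the ticket, if there is one.
3. Transmit if the sensed channel is free.

**Theorem 1 (No information exchange).** *For every instance,*

$$
V_0/12\le\Xi_0\le V_0,\qquad \Xi_c\le V_c\le\min\{\kappa,U\}\,V_0 .
$$

*Algorithm 1 attains the lower bound.*

*Proof:* See Appendix A. ■

Even these users can greatly outperform a fixed assignment. Take $\lceil U/\beta\rceil$ identical channels with unit qualities and $\pi\le\beta$. A fixed assignment earns $U\pi$. The choice $z_{ij}=\pi/(K\beta)$ shows that $\Xi_0\ge U\pi/(12\beta)$.

## IV. Distributed Access With Limited Signalling

**Condition 1.** *Every channel has $p_i\ge1/2$.*

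Write

$$
\beta=\max_i\beta_i,\qquad q=2^b,\qquad L=\left\lceil\frac{\log_2U}{b}\right\rceil,\qquad V^*=\max_{0\le\ell\le L}V_\ell .
$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

In the next policy, users search on behalf of one another. A finder does not send a full channel name, which would take $\log_2K$ bits. It sends the position of its probe in a public list of the probes made for the recipient.

**Algorithm 2: Search and handover**

The input is $\ell\ge0$ and a solution $z$ of (1)–(4). Set $\theta=1/13$. Choose integers $w$ and $n_i$ such that

$$
\frac1{4\beta}\le w\le\frac1\beta,\qquad \frac1{\beta_i}\le n_iF\le\frac2{\beta_i}+F,
$$

where $m=\ell+2w$ and $F=2m$. Each frame has $F$ slots, in three parts.

1. **Search ($w$ slots).** For each user and slot, the common random bits draw an independent ticket. It is labelled $(i,j)$ with probability $\rho_{ij}=\theta\sigma_iz_{ij}/U$, and is blank otherwise. The holder senses channel $i$, and the ticket is a *hit* if the channel is free. The frame's tickets addressed to $j$ are numbered $1,2,\dots$ in a fixed order.
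2. **Signalling ($\ell+w$ slots).** Users without a hit listen. Every other user sends the number of its first hit to the addressee, provided that it fits in $b(\ell+w)$ bits. A number addressed to oneself counts as received.
3. **Transmission ($m$ slots).** Suppose user $j$ has no running lease and has received the number of a ticket $(i,j)$. It senses channel $i$ in the first transmission slot. If the channel is free, it starts a *lease* of $n_i$ frames, including the present one. In the transmission slots of a lease, it senses channel $i$ and transmits whenever it is free.

**Theorem 2 (Achievable throughput).** *Under Condition 1, for every $b\ge1$ and $\ell\ge0$, Algorithm 2 with an optimal $z$ gives*

$$
\Xi_b\ge c\,\frac{V_\ell}{1+\beta\ell}.
$$

*In particular, $cV_c\le\Xi_c\le V_c$.*

*Proof:* See Appendix B. ■

**Theorem 3 (Converse).** *Under Condition 1, for every $b\ge1$,*

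$$
\Xi_b\le58\,bL^3\,V^* .
$$

*Consequently, Algorithm 2 with the best $\ell\le L$ is within a factor $O(\log^4U)$ of the optimal distributed throughput on every instance.*

*Proof:* See Appendix C. ■

Computing this policy takes $L+1$ linear programs with $KU$ variables.

For $p\in[1/2,1)$, define the *price* $\mathcal P_b(U,\kappa,p)$ as the supremum of $\Xi_c/\Xi_b$. The supremum is over all $K$ and all instances with $p_i\ge p$, spread at most $\kappa$ and some positive quality.

**Theorem 4 (Price of limited signalling).**

*(a) Without information exchange,*

$$
c\min\{\kappa,U\}\le\mathcal P_0\le12\min\{\kappa,U\}.
$$

*The lower bound remains true if a user is told all past observations after every slot in which it senses a free channel.*

*(b) For $b\ge1$, put $\Lambda=U^{\log_2(1/p)/b}$. Then*

$$
c\min\Big\{\kappa,\frac{\Lambda}{1+\ln\Lambda}\Big\}\le\mathcal P_b\le C\min\{\kappa,\Lambda(1+\ln\Lambda)\}.
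$$

*The logarithm on the left can be removed if $2^bp\ge3/2$.*

*Proof:* See Appendix D. ■

Part (a) covers acknowledgements and ALOHA collisions, since these occur only on free channels. In part (b), $\ln\Lambda$ has the order of $(1-p)(\log U)/b$. For $\kappa=\infty$, the price is thus bounded exactly when $b/(1-p)=\Omega(\log U)$.

The converses allow the users to know the instance, so they also apply to learning policies. On the instances behind Theorem 4, whenever its lower bound exceeds one, every distributed policy has linear regret against the centralized optimum.

**Corollary 1 (Unknown statistics).** *Let $b\ge1$. Suppose that users do not know $\alpha_i$, $p_i$ or $G_{ij}$, but see an independent $[0,1]$-valued sample with mean $G_{ij}$ after each successful transmission. There is one weak-link policy whose throughput, on every instance satisfying Condition 1, is at least*

$$
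c\max_{0\le\ell\le L}\frac{V_\ell}{1+\beta\ell}.
$$

*Proof:* See Appendix E. ■

## V. Numerical Analysis

Table I evaluates $\Lambda$ for $U=1024$. It shows the scale of the price only, since the constants in the theorems have not been optimized.

**Table I. Values of $\Lambda$ for $U=1024$**

| $p$ | Mean hole length | $b=1$ | $b=2$ | $b=5$ |
|---|---|---|---|---|
| 0.5 | 2 | 1024 | 32 | 4 |
| 0.75 | 4 | 17.8 | 4.21 | 1.78 |
| 0.9 | 10 | 2.87 | 1.69 | 1.23 |
| 0.99 | 100 | 1.11 | 1.05 | 1.02 |

Without signalling, the corresponding scale is 1024 in every row. Long holes reduce the worst-case price only when users can signal.

This effect cannot appear in the simulations of [1]. All ten channels there have $\alpha_i+\beta_i=1$, so they are iid, and a fixed assignment is optimal.

## VI. Conclusion

For the channels studied here, we have approximated the optimal distributed throughput of every instance and found the exponent of the worst-case loss. Without channel memory, decentralization costs nothing once the statistics are known. With memory and equal qualities, it costs at most a constant factor. With memory and unequal qualities, the loss is governed by the number of bits that a user can receive during a hole.

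The logarithmic gaps in Theorems 3 and 4(b) remain open. We have not treated sensing errors or correlation between channels.

## Appendix A: Proof of Theorem 1

### Counting holes

The *seed* consists of all random bits and quality samples. Let $\mathcal H_u$ be generated by the seed and all sensing results before slot $u$. The channels sensed in slot $u$ are $\mathcal H_u$-measurable.

**Lemma 1.** *Given $\mathcal H_u$, the channel trajectories are independent. For $t\ge u$, the conditional probability that channel $i$ is free at $t$, in a hole that nobody sensed before $u$, is at most $\pi_i$.*

*Without messages, the same holds for the seed and user $j$'s own results, with "nobody sensed" replaced by "$j$ did not sense".*

*Proof:* Fix the seed. A history occurs exactly when each channel takes specified values at specified slots. Conditioning on it therefore preserves independence.

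If channel $i$ has not been sensed, the bound is its stationary probability. Otherwise let $\tau<u$ be the last slot at which it was sensed. The event requires a busy slot in $[\tau,t)$. Apply the strong Markov property at the first such slot $s$, and use

$$
\mathbb P(S_i(t)=1\mid S_i(s)=0)=\pi_i\big(1-(p_i-\alpha_i)^{t-s}\big)\le\pi_i .
$$

The proof for a single user's history is the same. ■

A hole is *discovered* when it is first sensed by anyone. User $j$ *enters* it when $j$ first senses it. The *delay* of an entry is the time since discovery.

Let $d_i$, $\eta_{ij}$ and $y_{ij}$ be the expected rates of discoveries, entries and successful transmissions. Throughout, rates are limits along a sequence of horizons on which they all converge and the upper limit of the throughput is attained. That limit is then $\sum G_{ij}y_{ij}$.

Holes of channel $i$ begin at rate $\pi_i\beta_i$, and at most $U$ channels are sensed per slot. With Lemma 1, this gives

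$$
d_i\le\pi_i\beta_i,\qquad \sum_i\frac{d_i}{\pi_i}\le U. \tag{5}
$$

After a discovery or an entry, the hole survives $k$ more slots with probability $p_i^k$, independently of the past. Hence

$$
\sum_jy_{ij}\le\frac{d_i}{\beta_i},\qquad y_{ij}\le\frac{\eta_{ij}}{\beta_i}. \tag{6}
$$

### Upper bounds

By (5) and (6), $y$ satisfies (1) and (3). It clearly satisfies (2), so $\Xi_c\le V_c$.

Without messages, Lemma 1 also gives $\sum_i\eta_{ij}/\pi_i\le1$. By (6), $y$ then satisfies (4) with $\ell=0$. Thus $\Xi_0\le V_0$.

Let $z$ attain $V_c$. Both $z/U$ and $z'_{ij}=U^{-1}\sum_{j'}z_{ij'}$ are feasible for $V_0$. Their values are at least $V_c/U$ and $V_c/\kappa$, respectively.

### Lower bound

Suppose that user $j$'s ticket in slot $t$ names channel $i$, and condition on $i$ being free throughout $[t,t+k]$. The user transmits successfully in slot $t+k$ unless one of two events occurs.

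The first is that an earlier ticket of $j$ names another channel that stayed free from that ticket's slot through $t-1$. By independence and (2), its probability is at most

$$
\sum_{i'}\theta\sigma_{i'}z_{i'j}\frac{\pi_{i'}}{\beta_{i'}}\le\theta .
$$

The second is that another ticket names $i$ during the same hole, at or before $t+k$. By (1), tickets name $i$ at rate at most $\theta\beta_i$. The hole contains at most $p_i/\beta_i$ slots before $t$ in expectation. This event therefore has probability at most

$$
\theta\beta_i(p_i/\beta_i+k+1)=\theta(1+\beta_ik).
$$

Distinct tickets are credited with distinct successes. Consequently,

$$
y_{ij}\ge\theta\sigma_iz_{ij}\pi_i\sum_{k\ge0}p_i^k(1-2\theta-\theta\beta_ik)\ge\theta(1-3\theta)z_{ij}=\frac{z_{ij}}{12}.\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

Fix a ticket in frame $f$, held by user $j_0$ and labelled $(i,j)$. Condition on its label and on the whole trajectory of channel $i$. We bound four possible conflicts, using $F\ge4w$ and $w\beta\le1$.

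1. *Another ticket names $i$ in frames $f-n_i+1,\dots,f+n_i-1$.* By (1), the probability is at most
$$
(2n_i-1)\theta w\beta_i\le\theta(4w/F+w\beta_i)\le2\theta .
$$

2. *A hit on another channel in frame $f$ is addressed to $j$, held by $j$, or held by $j_0$.* By (2), the expected number of hits addressed to $j$ is at most $\theta w\sum_{i'}\beta_{i'}z_{i'j}\le\theta$. The expected number held by a given user is at most $(\theta w/U)\sum_{i',j'}\beta_{i'}z_{i'j'}\le\theta$. The total is at most $3\theta$.

3. *For some $i'\ne i$, one of the preceding $n_{i'}-1$ frames has a ticket $(i',j)$ whose channel is free in that frame's first transmission slot.* The probability is at most
$$
\sum_{i'}(n_{i'}-1)\theta w\beta_{i'}z_{i'j}\le2\theta w/F\le\theta/2 .
$$

4. *At least $q^{\ell+w}-1$ other tickets of frame $f$ are addressed to $j$.* By (4), their expected number is at most $\theta wq^\ell$. Since $q^{\ell+w}-1\ge wq^\ell$, Markov's inequality gives probability at most $\theta$.

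With probability at least $1-6.5\theta=1/2$, no conflict occurs.

Suppose this is so and the ticket is a hit. Its number then reaches $j$ correctly. Every lease, even one caused by a garbled message, needs a ticket whose channel is free in the first transmission slot. Hence $j$ has no running lease, by items 1 and 3. By item 1, no other user holds a lease on $i$ during frames $f,\dots,f+n_i-1$.

User $j$ therefore succeeds in every transmission slot of these frames that lies in the hole just found. The first transmission slot comes at most $m$ slots after the hit. Given a hit, the expected number of such slots is at least

$$
p_i^m\sum_{k=0}^{n_i-1}p_i^{kF}\sum_{t=0}^{m-1}p_i^t
=\frac{p_i^m(1-p_i^{n_iF})}{\beta_i(1+p_i^m)}
\ge\frac{(1-e^{-1})\,p_i^\ell}{32\,\beta_i}.
$$

The last step uses $n_iF\ge1/\beta_i$ and $p_i^{2w}\ge(1-\beta)^{2/\beta}\ge1/16$.

The expected number of hits labelled $(i,j)$ in a frame is $Uw\rho_{ij}\pi_i=\theta w\beta_iz_{ij}$. Also $w/F\ge1/(8(1+\beta\ell))$. The throughput is thus at least

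$$
\frac{\theta(1-e^{-1})}{512\,(1+\beta\ell)}\sum_{i,j}G_{ij}p_i^\ell z_{ij}. \tag{7}
$$

Finally, take $b\ge\log_2U$ and $\ell=1$. Then (3) implies (4), so $V_1\ge V_c/2$. A central controller can simulate Algorithm 2, which gives $\Xi_c\ge cV_c$. ■

## Appendix C: Proof of Theorem 3

Fix a strong-link policy and a user $j$. Let $M_u$ be that user's sensing results and received messages before slot $u$. Extend its decision rule arbitrarily to transcripts that never occur.

Given $u$ and $h\ge0$, consider all $q^h$ possible message sequences for slots $u,\dots,u+h-1$. For each one, continue user $j$ from $M_u$, feeding it these messages and the true states of the channels it senses. Let $N_i(u,h)$ count the continuations that sense $i$ in slot $u+h$ but not in slots $u,\dots,u+h-1$. Then

$$
\sum_iN_i(u,h)\le q^h .
$$

Moreover, $N_i(u,h)$ depends only on the seed, $M_u$ and the trajectories of channels other than $i$.

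### Entries with a given delay

Let $\eta_{ij}^{=\ell}$ and $\eta_{ij}^{\ge\ell}$ be the rates of entries with delay exactly $\ell$ and at least $\ell$.

**Lemma 2.** *For every $\ell\ge0$,*

$$
\sum_i\frac{\eta_{ij}^{=\ell}}{\pi_ip_i^\ell}\le q^\ell .
$$

*Proof:* An entry with delay $\ell$ into a hole discovered at $u$ requires three things. Channel $i$ is in a previously unsensed hole at $u$, that hole survives $\ell$ more slots, and $N_i(u,\ell)\ge1$. By Lemma 1, the conditional probability given $\mathcal H_u$ is at most

$$
\pi_ip_i^\ell\,\mathbb E[N_i(u,\ell)\mid\mathcal H_u].
$$

Divide by $\pi_ip_i^\ell$, sum over $i$ and average over $u$. ■

### Entries with a long delay

Lemma 2 is too weak when $q^\ell\pi_i$ is large. In that range we bound how much a user can know about the channels at one time.

Call channel $i$ *fast* if $\beta_i>1/(2L)$, and *slow* otherwise. Let $\mathbf S_u$ be the state vector of the fast channels, and let $\mu$ be its stationary product law. Let $Z$ consist of the seed and the complete trajectories of the slow channels. Information is measured in nats.

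**Lemma 3.** *For every $u$, $I_u:=I(\mathbf S_u;M_u\mid Z)\le3Lb$.*

*Proof:* One transition keeps coordinate $i$ with probability $\lambda_i=p_i-\alpha_i\le1-1/(2L)$. Otherwise it redraws that coordinate from its stationary law.

For any law $\nu$ of the state vector, the chain rule writes $D(\nu\|\mu)=\sum_iD_i$. Here $D_i$ is the expected divergence of coordinate $i$ from its stationary law, given the earlier coordinates. For any set $J$ of coordinates, the chain rule and convexity give

$$
D(\nu_J\|\mu_J)\le\sum_{i\in J}D_i .
$$

After a transition, the law is a mixture of the laws $\nu_J\otimes\mu_{J^c}$, where $J$ is the set of coordinates kept. By convexity, its divergence from $\mu$ is at most

$$
\sum_i\lambda_iD_i\le\Big(1-\frac1{2L}\Big)D(\nu\|\mu).
$$

The transcript gains at most $b+1$ bits per slot. Given $\mathbf S_u$, the next state vector is independent of $(M_{u+1},Z)$. Hence

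$$
I_{u+1}\le\Big(1-\frac1{2L}\Big)\big(I_u+(b+1)\ln2\big).
$$

Since $I_1=0$, we obtain $I_u\le2L(b+1)\ln2\le3Lb$. ■

**Lemma 4.** *Let $\ell\ge1$, and let $\mathcal F$ be a set of fast channels with $\pi_i\le q^{-(\ell-1)}$. Then*

$$
\sum_{i\in\mathcal F}\frac{\eta_{ij}^{\ge\ell}}{p_i^\ell}\le13Lb .
$$

*Proof:* Put $h=\ell-1$ and fix $u$. The continuations above form a tree with one node for each message sequence of length at most $h$. It has at most $2q^h$ nodes, and at most one channel is sensed at each. Let $W$ count the distinct channels of $\mathcal F$ that appear in the tree and are free at $u$.

Fix $(M_u,Z)$. First consider a reference law under which $\mathbf S_u$ has law $\mu$ and then evolves as usual. Visit the nodes in order of depth, revealing the whole trajectory of each newly met channel. The channel at a node is determined by what has already been revealed. Each new member of $\mathcal F$ is therefore free at $u$ with conditional probability at most $q^{-h}$. It follows that

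$$
\mathbb E_{\rm ref}\,e^W\le\big(1+(e-1)q^{-h}\big)^{2q^h}\le e^{2(e-1)}.
$$

The true conditional law differs from the reference only in the law of $\mathbf S_u$. We use the variational inequality [17]

$$
\mathbb E_\nu W\le D(\nu\|\nu')+\ln\mathbb E_{\nu'}e^W,
$$

which holds for any two laws $\nu,\nu'$ and bounded $W$. Averaging over $(M_u,Z)$ and applying Lemma 3 gives

$$
\mathbb EW\le3Lb+2(e-1).
$$

An entry into channel $i$ at slot $u+h$ with delay at least $\ell$ requires $S_i(u)=1$, $N_i(u,h)\ge1$ and survival for $h$ slots. Given the first two events, survival has probability $p_i^h$, since neither involves channel $i$ after slot $u$. The first two events also imply that $i$ is counted by $W$. Therefore

$$
\sum_{i\in\mathcal F}\frac{\eta_{ij}^{\ge\ell}}{p_i^h}\le3Lb+2(e-1).
$$

The claim follows from $p_i\ge1/2$ and $Lb\ge1$. ■

### Constructing feasible solutions

The restriction of $y$ to slow channels satisfies (1)–(3). It also satisfies (4) with $\ell=L$, because $q^L\ge U$. Since $p_i^L\ge1/2$ on these channels, they contribute at most $2V_L$.

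For a fast channel, put

$$
r_i=\min\{L,\lceil\log_q(1/\pi_i)\rceil\}\ge1,
$$

so that $\pi_i\le q^{-(r_i-1)}$. Give each entry the *level* $\min\{\text{delay},r_i\}$.

Fix $\ell\in\{0,\dots,L\}$. Let $y_{ij}^\ell$ be the rate of user $j$'s successes in holes of $i$ that it entered at level $\ell$. Set $z_{ij}=y_{ij}^\ell/p_i^\ell$ on fast channels, and $z_{ij}=0$ on slow ones.

These successes occur at least $\ell$ slots after discovery. Thus $\sum_jy_{ij}^\ell\le d_ip_i^\ell/\beta_i$, and (5) shows that $z$ satisfies (1) and (3). As in (6), $\beta_iy_{ij}^\ell$ is at most the rate of level-$\ell$ entries. Only two groups of channels have such entries.

- **Channels with $r_i>\ell$.** The delay is exactly $\ell$. Summing over this group, Lemma 2 gives $\sum\sigma_iz_{ij}\le q^\ell$. Since $\pi_i\le q^{-\ell}$, it also gives $\sum\beta_iz_{ij}\le1$.
- **Channels with $r_i=\ell$.** Lemma 4 gives $\sum\beta_iz_{ij}\le13Lb$ over this group. If $\ell<L$, then $1/\pi_i\le q^\ell$, so $\sum\sigma_iz_{ij}\le13Lb\,q^\ell$.

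For $\ell=L$, constraint (4) already follows from (3). So in every case, (4) is exceeded by a factor of at most $14Lb$. Since fast channels have $1/\beta_i<2L$, we also have $\sum_iz_{ij}\le28L^2b$.

Hence $z/(28L^2b)$ is feasible, and $\sum G_{ij}y_{ij}^\ell\le28L^2b\,V_\ell$. Summing over the levels gives

$$
\Xi_b\le\big(2+28L^2b(L+1)\big)V^*\le58\,bL^3V^* .
$$

If $b<\log_2U$, the ratio between this bound and that of Theorem 2 is $O(bL^4)=O(\log^4U)$. If $b\ge\log_2U$, then $\Xi_b\le V_c\le2V_1$, and the ratio is bounded. ■

## Appendix D: Proof of Theorem 4

### Upper bounds

Theorem 1 gives $\Xi_c\le12\min\{\kappa,U\}\,\Xi_0$, and $\Xi_b\ge\Xi_0$ for every $b$.

For $b\ge1$, constraint (4) is redundant at $\ell=L$. Since $L\le(\log_2U)/b+1$,

$$
V_L\ge p^LV_c\ge\frac{V_c}{2\Lambda},\qquad \beta L\le\ln\Lambda+\frac12 .
$$

Theorem 2 now gives $\Xi_c\le C\Lambda(1+\ln\Lambda)\,\Xi_b$.

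### The hard instance

Take $K=\lceil U/\beta\rceil$ identical channels with $p_i=p$ and $\beta=1-p$. Choose $\alpha\le p$ small enough that $\pi\le\beta/U$. Set $G_{i1}=1$, and $G_{ij}=1/\kappa$ for $j>1$.

The choice $z_{i1}=U\pi/(K\beta)$, with all other entries zero, satisfies (1)–(3). By Theorem 2, $\Xi_c\ge cU\pi/\beta$.

Suppose that, under every distributed policy, user 1 enters holes at a total rate of at most $\Gamma\pi$. By (5) and (6), the distributed throughput is at most $(\Gamma+U/\kappa)\pi/\beta$. The price is then at least

$$
c\min\{\kappa,\,U/\Gamma\}. \tag{8}
$$

### Lower bound in (a)

Choose $k$ with $Up^k\le1/2$. Then decrease $\alpha$ until $kK^2\pi\le1/2$. An entry of user 1 at slot $t>k$ falls into one of three cases.

1. The hole was discovered before $t-k$. By (5), such entries have rate at most $U\pi p^k\le\pi/2$.
2. User 1 sensed a free channel during $[t-k,t-1]$, necessarily in a different hole. Two given channel–slot pairs lie in distinct holes with probability at most $\pi^2$. This follows from independence, or from the strong Markov property if the channel is the same. This case has probability at most $kK^2\pi^2\le\pi/2$.
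3. Neither case holds. User 1 then saw no free channel and received nothing during $[t-k,t-1]$. The channel it would sense at $t$ after such a sequence is $\mathcal H_{t-k}$-measurable. By Lemma 1, this case has probability at most $\pi$.

Thus $\Gamma=2$ is valid, and (8) proves (a).

### Lower bound in (b)

Apply Lemma 2 to delays below $L$. By (5), entries with delay at least $L$ have rate at most $U\pi p^L$. We may therefore take

$$
\Gamma=\sum_{\ell<L}(qp)^\ell+Up^L .
$$

We have $qp\ge1$, $q^{L-1}<U$ and $p^L\le1/\Lambda$. In particular, $(qp)^{L-1}\le2U/\Lambda$.

If $qp\ge3/2$, summing the geometric series gives $\Gamma\le7U/\Lambda$. Otherwise $b=1$ and $p<3/4$, so $L\le1+4\ln\Lambda$ and

$$
\Gamma\le(2L+1)\frac U\Lambda\le8(1+\ln\Lambda)\frac U\Lambda .
$$

Substituting into (8) proves (b). ■

## Appendix E: Proof of Corollary 1

Use epochs of length $2^k$. In each sufficiently long epoch, the users proceed as follows.

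1. Each user in turn senses each channel for $k$ consecutive slots and transmits when it is free.
2. The users send each other their empirical qualities, and user 1 sends its empirical transition probabilities. All values are rounded to $k$ bits.
3. They wait $k$ slots.

For fixed $K$ and $U$, this takes $O(k)$ slots. The common estimates, written with hats, converge in probability to the true parameters.

The users select $\ell\le L$ and $\hat z$ to maximize the estimated value of $V_\ell/(1+\beta\ell)$, with a common tie-breaking rule. For the rest of the epoch they run Algorithm 2 with

$$
\rho_{ij}=\frac{\theta\hat\sigma_i\hat z_{ij}}{2U},\qquad
w=\left\lfloor\frac{0.9}{\hat\beta}\right\rfloor,\qquad
n_i=\left\lceil\frac{1.1}{\hat\beta_iF}\right\rceil .
$$

They stay idle if these quantities are undefined or $w=0$.

When the estimates are close enough, $w$ and $n_i$ meet the requirements of Algorithm 2. The matrix $z_{ij}=\hat\sigma_i\hat z_{ij}/(2\sigma_i)$ is then feasible for the true program and yields exactly these ticket probabilities. By continuity, its objective divided by $1+\beta\ell$ is at least a quarter of the true maximum. (If that maximum is zero, there is nothing to prove.)

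Given the estimates, the channel law after the wait is within $o(1)$ of stationarity in total variation. Hence (7) bounds the expected reward on every initial segment of the epoch, up to an error $o(2^k)$. These errors sum to $o(n)$ over the first $n$ slots. ■
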